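# Elimination by Pricing: Quasi-Polynomial Sample Complexity for Optimal Switching with Arbitrary Exogenous States

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many simulator calls are needed to control a system that switches among $m$ modes for $H$ stages, when its costs are driven by an arbitrary exogenous process. Known general guarantees are exponential in either the horizon or the inverse accuracy. We give an algorithm that reaches accuracy $\varepsilon$ with $\exp(O(\log^{4m+1}(H/\varepsilon)))$ calls and operations for every fixed $m$. It requires no assumption on the dimension, smoothness or mixing of the process. The algorithm removes one mode at a time, by charging a price for every stage spent away from a reference trajectory. We also prove a lower bound of $(H/\varepsilon)^{\Omega(m/\log m)}$ for long horizons, which becomes $2^{\Omega(H/\log H)}$ when $m=H$. Thus exogeneity removes the exponential cost of planning when the controlled part of the state is bounded, but not when it grows linearly with the horizon.

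## 1 Introduction

In *planning with a generative model*, an agent uses a simulator of a Markov decision process (MDP) to evaluate its current state and select an action. The number of simulator calls needed to reach accuracy $\varepsilon$ is the *sample complexity*. Kearns et al. (2002) showed that it need not depend on the number of states. Their sparse sampling algorithm is, however, exponential in the horizon $H$, and they proved that this is unavoidable for general MDPs.

In many applications, the large part of the state is *exogenous*: prices, demand and weather evolve regardless of the agent's actions (Dietterich et al., 2018; Sinclair et al., 2023). The basic model of this kind is *optimal switching*, where the agent only chooses among $m$ operating modes. It is used to value power plants (Carmona and Ludkovski, 2008), and it contains optimal stopping and the stochastic version of metrical task systems (Borodin et al., 1992). The lower bound of Kearns et al. does not apply here, because it needs actions that lead to exponentially many states. Still, the value is defined by $H$ nested conditional expectations, and multistage problems of this form are commonly regarded as intractable (Shapiro and Nemirovski, 2005).

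Previous works avoid this difficulty in several ways. *Random grids* (Rust, 1997) and *regression* (Carmona and Ludkovski, 2008) rely on regular densities or good features. *Multilevel estimators* approach the rate $\varepsilon^{-2}$ when the horizon is fixed (Syed and Wang, 2023). For discounted problems they cost $\varepsilon^{-c}$, where $c$ may grow without bound as the discount tends to one (Beck et al., 2023). The works closest to ours allow arbitrary processes and long horizons, but fix the accuracy. Chen and Goldberg (2018) solve optimal stopping with $\exp(O(\varepsilon^{-2}))H^{O(1/\varepsilon)}$ calls. Cetin et al. (2025) solve online packing, including multiple stopping, with error $\varepsilon H$ and cost exponential in $\mathrm{poly}(1/\varepsilon)$. To our knowledge, it was open whether optimal switching admits a bound subexponential in both $H$ and $1/\varepsilon$.

**Our Contribution.** We show that the answer depends on the number of modes. For every fixed $m$, we give an explicit algorithm whose sample complexity and running time are quasi-polynomial in $H/\varepsilon$ (Theorem 7). Its main component reduces a problem with $m$ modes to polylogarithmically many successive batches of problems with $m-1$ modes. In the other direction, we show that no bound polynomial in $H/\varepsilon$ can have a degree independent of $m$. With $m=H$ modes, nearly exponentially many calls are needed at constant accuracy (Theorem 8).

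**Remark 1.** We take costs in $[0,1]$ at each stage, and $\varepsilon$ is the error on their *sum*. Some of the cited works normalize the sum or allow error $\varepsilon H$. These conventions change $1/\varepsilon$ by a factor $H$, which does not affect the form of our upper bound.

## 2 Preliminaries

Let $X_1,\dots,X_H$ be a Markov chain on a standard Borel space. The state may contain the whole history, so the Markov property is not a restriction. At stage $t$, the agent is in mode $s_t\in[m]$. It observes $X_t$, chooses $s_{t+1}\in[m]$, and pays $c_t(s_t,s_{t+1})\in[0,1]$. The matrix $c_t$ is a measurable function of $X_t$, and the agent's choices do not affect the chain.

**Paths and value functions.** We work with a general filtration $(\mathcal F_t)$ and adapted costs, and write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. Inequalities between random variables hold almost surely. A *path from $(t_0,i)$* is a sequence with $s_{t_0}=i$ in which each $s_{t+1}$ is $\mathcal F_t$-measurable. Its total cost is $\mathrm{cost}(s)=\sum_{t=t_0}^Hc_t(s_t,s_{t+1})$.

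Our induction needs a slightly larger class. In an *exit problem*, the agent may also move to an absorbing mode $\dagger$, paying $c_t(i,\dagger)$ once and nothing afterwards. We do not count $\dagger$ among the $m$ modes, and we allow costs of either sign. The optimal value $J=J[c]$ satisfies

$$J_t(i)=\min_jQ_t(i,j),\qquad Q_t(i,j)=c_t(i,j)+\mathbb E_tJ_{t+1}(j),$$

with $J_{H+1}=0$ and $J_t(\dagger)=0$. A switching problem has the same value as the exit problem with exit cost $H$.

**Agent's goal.** Given $(t,x)$, the generative model returns the cost matrix at $X_t=x$ and an independent sample of $X_{t+1}$ given $X_t=x$. The agent must estimate $J$ and $Q$ at a given stage and state, within $\varepsilon$ and with probability at least $1-\delta$.

**Potentials.** A *potential* is a bounded adapted process $W=(W_t(i))$ with $W_{H+1}=0$ and $W_t(\dagger)=0$. As in reward shaping (Ng et al., 1999), it defines *reduced costs*

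$$c^W_t(i,j)=c_t(i,j)+\mathbb E_tW_{t+1}(j)-W_t(i).$$

We call $W$ *$\beta$-feasible* if $c^W\ge-\beta$.

**Lemma 1.** *Every path from $(t_0,i)$ satisfies*

$$\mathbb E_{t_0}\mathrm{cost}(s)=W_{t_0}(i)+\mathbb E_{t_0}\sum_{t\ge t_0}c^W_t(s_t,s_{t+1}).\tag{1}$$

*Moreover:*

1. *$J[c^W]=J[c]-W$. If $W$ is $\beta$-feasible, then $W\le J[c]+H\beta$.*
2. *If $|c-c'|\le\beta$, then $|J[c]-J[c']|\le H\beta$.*
3. *If $c\ge0$ and $J[c]\le1$, then $J[\min(c,1)]=J[c]$.*

*Proof.* The sum in (1) telescopes in expectation, because $s_{t+1}$ is $\mathcal F_t$-measurable. Minimizing over paths gives part 1. Part 2 holds because a path has at most $H$ steps. Part 3 follows by backward induction: a move whose cost has been capped still has $Q$-value at least $1$, so it cannot lower the minimum. ∎

## 3 Nested Programs

Estimating a conditional expectation multiplies the cost of simulation by a polynomial factor. What matters is therefore how deeply these estimates are nested. The following definition isolates this quantity.

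**Definition 1.** A *nested program* starts from the cost process and constructs further adapted processes in two ways.

- At each stage, it may apply a function to the past and present values of available processes.
- In a *round*, it may submit up to $w$ queries. A query is a family $(\Phi_t)_t$ of functions of the entire trajectory of available processes, with a specified bound $|\Phi_t|\le b$. The answer is an adapted process $Z$ with $|Z_t-\mathbb E_t\Phi_t|\le\gamma b$.

We call $w$ the *width* and $\gamma\in(0,1]$ the *tolerance*. The program must be correct for every filtration and all admissible answers.

**Proposition 2.** *Suppose a nested program with $D$ rounds approximates $J$ and $Q$ to a given accuracy. Then this accuracy can be attained at a given state, with probability at least $2/3$, using $\exp(O(D\log(2HwD/\gamma)))$ simulator calls.*

The proof is in Appendix A. Backward induction uses $H$ rounds. Our aim is to use polylogarithmically many.

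### 3.1 Our Approach: Lanes and Prices

Throughout Sections 3.1 and 3.2, costs lie in $[0,1]$, except that exit may be forbidden, which we represent by exit cost $+\infty$. Fix a starting pair $(t_0,i_0)$, consider only stages $t\ge t_0$, and write $\mathbb E=\mathbb E_{t_0}$.

A *lane* is a path $h$ from $(t_0,i_0)$ that never exits. Its stage costs and its *gap* are

$$a_t=c_t(h_t,h_{t+1}),\qquad \Gamma=\mathbb E\,\mathrm{cost}(h)-J_{t_0}(i_0).$$

Any other path consists of excursions from the lane, and during an excursion only $m-1$ modes are available. The excursions cannot be optimized separately, since a long one may prevent several better ones. We account for this by charging for time.

A *price process* is a bounded adapted process $\lambda\ge0$. It defines a potential by

$$W^\lambda_t(i)=\begin{cases}\mathbb E_t\sum_{u\ge t}(a_u-\lambda_u)&i=h_t,\\[2pt] \min_j\big[c_t(i,j)+\mathbb E_tW^\lambda_{t+1}(j)\big]&i\in[m]\setminus\{h_t\}.\end{cases}\tag{2}$$

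Write $c^\lambda$ for its reduced costs, and let $g_t(\lambda)=\min_jc^\lambda_t(h_t,j)$.

**Lemma 3.**

1. *We have $c^\lambda_t(h_t,h_{t+1})=\lambda_t$, and $\min_jc^\lambda_t(i,j)=0$ for $i\ne h_t$.*
2. *We have $g_t(\lambda)\ge\lambda_t-H$. If $\lambda'\ge\lambda$ at all stages, then $g_t(\lambda')\ge g_t(\lambda)$.*
3. *If $\lambda\le2H$ and $\beta\le1$, then $W^\lambda$ and $c^\lambda$ can be computed within $\beta$ by two rounds and one call to a solver for exit problems with $m-1$ modes. That call has costs bounded by $4H^2$ in absolute value and requires accuracy $\beta/8$.*

Thus $W^\lambda$ is $\beta$-feasible exactly when $g_t(\lambda)\ge-\beta$ for all $t$. High prices ensure feasibility, while low prices give a good lower bound on $J$.

### 3.2 Elimination by Pricing

We search for good prices by multiplicative updates, following the packing algorithms of Garg and Könemann (2007) and Fleischer (2000). Here there is a constraint for every history and every excursion, so treating violations one at a time is not possible. However, a single greedy path can treat all violations at once. At any stage with a violation, that path either starts an excursion or is already on one.

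Set $\theta=1.01$ and $R=\lceil\log_\theta(2H/\beta)\rceil+1$. The set $A$ below is random, and membership of $t$ is decided at stage $t$.

> **Algorithm 1: Repair**
>
> **Data:** a lane $h$ and prices $\lambda_t\in[\beta,2H]$.
>
> Set $A=\{t_0,\dots,H\}$. Repeat the following *sweep* $R$ times.
>
> 1. Compute $\widehat c$ within $\beta$ of $c^\lambda$.
> 2. Remove from $A$ every $t$ with $\min_j\widehat c_t(h_t,j)\ge0$.
> 3. Construct a path $s$ from $(t_0,i_0)$. Call stage $t$ *idle* if $s_t=h_t$ and $t\notin A$, and *busy* otherwise. At an idle stage, follow the lane. At a busy stage, move to a minimizer of $\widehat c_t(s_t,\cdot)$, or remain in $\dagger$ if already there.
> 4. At every busy stage, replace $\lambda_t$ by $\min(\theta\lambda_t,2H)$.

Define the *saving* of a path as $\mathrm{sav}(s)=\mathbb E[\mathrm{cost}(h)-\mathrm{cost}(s)]$. For the analysis, let $\lambda^*_t=c^J_t(h_t,h_{t+1})$. These prices lie in $[0,H]$, and (1) gives $\mathbb E\sum_t\lambda^*_t=\Gamma$.

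**Lemma 4.** *The potential $W^\lambda$ is $\beta$-feasible at the end of Repair. In every sweep, with $\lambda$ denoting the prices before the update,*

$$\mathbb E\sum_{t\ \mathrm{busy}}\lambda_t-2H\beta\ \le\ \mathrm{sav}(s)\ \le\ \mathbb E\sum_{t\ \mathrm{busy}}\lambda^*_t.\tag{3}$$

The left inequality turns a large increase in prices into a better path. The two together show that prices are raised where they are, on average, below the optimal ones. This gives the two tools we need.

**Theorem 5.** *Assume $RH\beta\le10^{-3}$.*

1. *If exit is forbidden, $O(R^2)$ repairs and $O(R^2)$ further rounds produce a lane with gap at most $1$.*
2. *Given a lane with gap $\Gamma$, $100R$ repairs produce price processes whose potentials are all $\beta$-feasible and satisfy*
$$\max_\lambda W^\lambda_{t_0}(i_0)\ge J_{t_0}(i_0)-0.021\,\Gamma-0.01.$$

The proofs of Lemmas 3 and 4 and Theorem 5 are in Appendix B.

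## 4 Algorithms

Theorem 5 gives only constant accuracy. We amplify it by subtracting a feasible potential and solving the remaining problem at a smaller scale. This principle comes from scaling algorithms for shortest paths (Gabow, 1985; Rozhoň et al., 2023). Repeated subtraction of lower bounds is also the basis of the method of Chen and Goldberg (2018).

One obstacle remains. If good paths exit early, every lane may have a large gap. We therefore ignore all costs after the lane has spent a fixed budget. If the lane is nearly optimal among paths that never exit, a good path is likely to have exited by then.

> **Algorithm 2: Solve$_m$**
>
> **Data:** an exit problem with $|c|\le B$, and an accuracy $\eta\le B$.
> **Result:** an estimate $\widehat J$ at all stages and modes.
>
> If $m=0$, return. Otherwise set $\beta=\eta/(10^7BH^2)$, $\Delta=2BH$ and $\widehat J_t(i)=-B(H-t+1)$. Replace $c$ by $c^{\widehat J}$.
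>
> While $\Delta>\eta/2$, perform the following *phase*.
>
> 1. Set $\bar c=\min(c/\Delta,1)$.
> 2. For every starting pair $(t_0,i_0)$, in parallel:
>    - Apply Theorem 5(1) to $\bar c$ with exit forbidden, obtaining a lane with stage costs $a_t$.
>    - Let $\sigma$ be the first $t\le H$ with $\sum_{u=t_0}^{t-1}a_u\ge12$, or $H+1$ if there is none.
>    - Apply Theorem 5(2) to this lane and the costs $\bar c_t\mathbf 1\{t<\sigma\}$, with exit allowed.
> 3. Let $L_t(i)$ be the maximum of $0$ and all resulting $W^\lambda_t(i)$ with $t_0\le t$. Compute $\widehat L$ within $\beta$ of $L$.
> 4. Estimate $\bar c^{\widehat L}$ within $\beta$, and let $c'$ be the positive part of the estimate.
> 5. Set $\widehat J\leftarrow\widehat J+\Delta\widehat L$, then $c\leftarrow\Delta c'$, then $\Delta\leftarrow3\Delta/4$.

All calls required by Lemma 3(3) are made to Solve$_{m-1}$.

**Proposition 6.** *In each phase, $0\le J[c']\le3/4$ and $|J[\bar c]-\widehat L-J[c']|\le4H\beta$.*

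### 4.1 Theoretical Guarantees

We can now state the main result.

**Theorem 7.** *Let $\varepsilon,\delta\in(0,1/2)$ and $K=m\log(2H)+\log(1/\varepsilon)$. For every switching problem with $m$ modes, $J$ and $Q$ can be estimated at a given stage and state, within $\varepsilon$ and with probability at least $1-\delta$, using*

$$n\le\exp\big((CK)^{4m+1}\big)\log(1/\delta)$$

*simulator calls. Here $C$ is an absolute constant. The same bound holds for the number of arithmetic operations.*

The proof is in Appendix C. The simulator is queried only at the given state and at states that it has itself produced.

The theorem also yields a policy. At every stage, estimate $Q$ within $\varepsilon/(4H)$, with failure probability $\varepsilon/(2H^2)$, and act greedily. The expected reduced cost $c^J$ of each move is at most $\varepsilon/H$. By (1), this policy is $\varepsilon$-optimal.

### 4.2 Limits of the result and comparison with state of the art

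The exponent in Theorem 7 depends on $m$. The next result shows that some such dependence is necessary.

**Theorem 8.** *Let $m\ge8$ and suppose that*

$$d=\left\lfloor\frac1{\log_2m}\min\Big\{H-1,\ \frac m{32}\ln\frac H{m\varepsilon}\Big\}\right\rfloor\ge1.$$

*Every algorithm that estimates $J$ within $\varepsilon$ with probability at least $2/3$ needs $2^d$ calls in the worst case. This holds even if costs are binary, the exogenous transition law is known, and any state may be queried.*

The proof is in Appendix D. For fixed $m$ and $\varepsilon$ and large $H$, the bound is $(H/\varepsilon)^{\Omega(m/\log m)}$. For $m=H$ and $\varepsilon=1/10$, it is $2^{\Omega(H/\log H)}$. In the latter regime, the $(mH/\varepsilon)^{O(H)}$ cost of sparse sampling is optimal up to logarithmic factors in the exponent.

For fixed $m$, Theorem 7 replaces that exponential cost by a quasi-polynomial one. Unlike the guarantees of Chen and Goldberg (2018) and Cetin et al. (2025), it remains subexponential at every inverse-polynomial accuracy. It also places no limit on the number of switches.

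Our two bounds do not match. We do not obtain a polynomial bound for fixed $m$, and our upper bound is doubly exponential in $m$ up to logarithmic factors.

**Extension to MDPs with exogenous inputs.** Suppose that the agent has an endogenous state $y_t\in[S]$, chooses an action $b_t\in[A]$, and pays $\ell_t(X_t,y_t,b_t)\in[0,1]$. Let $y_{t+1}=f_{t+1}(y_t,b_t,X_{t+1})$, where $\ell$ and $f$ can be evaluated. Any transition noise can be included in $X$.

Take the pairs $(y,b)$ as modes. A move at stage $t$ from $(y,b)$ to $(y',b')$ costs $\ell_t(X_t,y',b')$ if $y'=f_t(y,b,X_t)$, and costs $H$ otherwise. At the first stage, let $f_1$ return the initial endogenous state. An inconsistent move is never advantageous, so the values agree. After dividing costs and accuracy by $H$, Theorem 7 applies with $m=SA$.

## 5 Conclusions and future works

We have shown that an arbitrary exogenous process can be handled at quasi-polynomial cost whenever the controlled system has bounded size. The method prices the time spent away from a lane, which removes one mode at the cost of a polylogarithmic factor in nesting depth. When the number of modes is comparable to the horizon, the nearly exponential cost of general planning returns.

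**Future work.** The natural conjecture is that the complexity is $(H/\varepsilon)^{\mathrm{poly}(m)}$. Our recursion solves each smaller problem from scratch, although successive problems differ only in their prices. Reusing these solutions may improve the dependence on $m$.

## Appendix A. Simulating a Nested Program

**Proof of Proposition 2.** Renumber the stages so that the given state is $X_1$. A *$k$-record* up to stage $t$ consists of the exogenous states, costs, and answers of rounds $1,\dots,k$ up to that stage.

We define a procedure $\mathrm{Extend}_k$ that continues a $k$-record to stage $H$. For $k=0$, it simulates the chain using at most $H$ calls. For $k\ge1$, it first runs $\mathrm{Extend}_{k-1}$. Then, for each new stage $u$, it runs $\mathrm{Extend}_{k-1}$ independently $N$ times from the $(k-1)$-record up to $u$. It answers each query of round $k$ by the average of $\Phi_u$ over these $N$ continuations.

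By induction, $\mathrm{Extend}_D$ makes at most $H(1+HN)^D$ simulator calls and computes at most $w(1+HN)^D$ averages. We run it from the empty record, with $X_1$ fixed.

Consider an ideal version in which each average is clipped to lie within $\gamma b$ of its true mean. Let $\mathcal F_t$ be generated by the resulting $D$-record up to $t$. The answers of rounds $k,\dots,D$ up to $t$ depend only on the $(k-1)$-record up to $t$ and on fresh randomness. Conditioning on them therefore does not change the law of the future $(k-1)$-record. Hence the mean of each average is $\mathbb E_t\Phi_t$, so all answers are admissible. For the same reason, $X$ has its original transition law in this filtration, so $J$ and $Q$ are unchanged. The ideal output is thus correct.

Couple the actual and ideal versions until the first clipping. By Hoeffding's inequality and a union bound, a clipping occurs with probability at most

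$$2w(1+HN)^De^{-N\gamma^2/2}.$$

This is at most $1/3$ for $N=\lceil(CHwD/\gamma)^3\rceil$, with $C$ a sufficiently large constant. ∎

## Appendix B. Proofs from Section 3

**Proof of Lemma 3.** Part 1 follows directly from (2).

For part 2, put $U_t(i)=W^\lambda_t(i)-W^\lambda_t(h_t)$. Then $U_{H+1}=0$ and $U_t(h_t)=0$. For $i\ne h_t$,

$$U_t(i)=\lambda_t-a_t+\min_j\big[c_t(i,j)+\mathbb E_tU_{t+1}(j)\big].$$

This includes $i=\dagger$, where the only move is to $\dagger$. The same right-hand side, evaluated at $i=h_t$, equals $g_t(\lambda)$. Backward induction shows that $U$ is nondecreasing in $\lambda$ and that $U_t\ge-(H-t+1)$. Both claims about $g$ follow.

For part 3, use one round to estimate $W^\lambda_t(h_t)$ and $\mathbb E_tW^\lambda_{t+1}(h_{t+1})$ within $\beta/(8H)$. At each stage, number the modes in $[m]\setminus\{h_t\}$ in increasing order. The second line of (2) is then the Bellman equation of an exit problem with $m-1$ modes, whose exit cost is

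$$\min\big\{c_t(i,\dagger),\ c_t(i,h_{t+1})+\mathbb E_tW^\lambda_{t+1}(h_{t+1})\big\}.$$

Its costs are adapted because $h_t$ and $h_{t+1}$ are $\mathcal F_t$-measurable. After substituting the estimates, they are bounded by $4H^2$ in absolute value. By Lemma 1(2), the substitution changes the value by at most $\beta/8$. The solver therefore gives $W^\lambda$ within $\beta/4$. One more round, with error $\beta/8$, gives $c^\lambda$ within $\beta$. ∎

**Proof of Lemma 4.** A stage that remains in $A$ is busy. If it survives $R-1$ sweeps, its price has reached $2H$. Lemma 3(2) then gives $\min_j\widehat c_t(h_t,j)\ge H-\beta\ge0$, so it is removed in the last sweep.

When a stage is removed, $g_t(\lambda)\ge-\beta$. Prices never decrease during Repair, on any trajectory, so monotonicity preserves this inequality. Together with Lemma 3(1), this proves feasibility.

In any sweep, $c^\lambda_t(s_t,s_{t+1})=\lambda_t$ at idle stages. At busy stages, there are three cases:

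- If $s_t=h_t$, the chosen estimated cost is negative, so its true value is less than $\beta$.
- If $s_t\in[m]\setminus\{h_t\}$, the minimum true reduced cost is zero, so the chosen one is at most $2\beta$.
- If $s_t=\dagger$, the reduced cost is zero.

Applying (1) with $W^\lambda$ gives

$$\mathbb E\,\mathrm{cost}(h)=W^\lambda_{t_0}(i_0)+\mathbb E\sum_t\lambda_t,\tag{4}$$

$$\mathbb E\,\mathrm{cost}(s)\le W^\lambda_{t_0}(i_0)+\mathbb E\sum_{t\ \mathrm{idle}}\lambda_t+2H\beta.$$

Subtracting proves the left side of (3). For the right side, apply (1) with $J$. The reduced costs along $s$ equal $\lambda_t^*$ at idle stages and are nonnegative elsewhere, while those along $h$ equal $\lambda^*_t$ everywhere. ∎

**Proof of Theorem 5(1).** Start from any lane, and run Repair with initial prices $\lambda\equiv\beta$. Let $s^1,\dots,s^R$ be the paths it constructs. They are lanes, since exit is forbidden.

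By feasibility, Lemma 1(1) and (4), the final prices satisfy $\Gamma\le\mathbb E\sum_t\lambda_t+H\beta$. By (3), sweep $k$ increases $\mathbb E\sum_t\lambda_t$ by at most $(\theta-1)(\mathrm{sav}(s^k)+2H\beta)$, and this quantity is nonnegative. Hence

$$\Gamma\le2H\beta+R\big(\max_k\mathrm{sav}(s^k)+2H\beta\big).$$

Some path therefore saves at least $\Gamma/R-4H\beta$.

Use one round to estimate the expected cost of each path within $H\beta$, and select the best at stage $t_0$. This produces a lane with gap at most $(1-1/R)\Gamma+6H\beta$. The initial gap is at most $H$. After $\lceil R\ln(2H)\rceil\le R^2$ repetitions, the gap is at most $1/2+6RH\beta\le1$. ∎

**Proof of Theorem 5(2).** Initialize $\lambda\equiv\beta$, and repeat the following $T=100R$ times: run Repair, record the prices, and *shrink* them by setting $\lambda_t\leftarrow\max(\beta,\lambda_t/\theta)$. Lemma 4 gives feasibility for all recorded prices $\lambda^{(1)},\dots,\lambda^{(T)}$.

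Let $\kappa=(\theta-1)/\ln\theta<2$, and define

$$\Psi(\lambda)=\mathbb E\sum_t\Big(\lambda_t+\kappa\lambda^*_t\ln\frac{2H}{\lambda_t}\Big)\ge0.$$

Initially, $\Psi\le H\beta+(\theta-1)R\Gamma$.

Before capping the prices at $2H$, a sweep changes $\Psi$ by

$$(\theta-1)\,\mathbb E\sum_{t\ \mathrm{busy}}(\lambda_t-\lambda^*_t)\le2(\theta-1)H\beta,$$

where we used (3). Capping cannot increase $\Psi$, because each summand is increasing for $\lambda_t\ge\kappa\lambda^*_t$, and $\kappa\lambda^*_t\le2H$.

A shrink replaces $\lambda_t$ by a number in $[\lambda_t/\theta,\ \lambda_t/\theta+\beta]$. It therefore changes $\Psi$ by at most

$$-\frac{\theta-1}{\theta}\,\mathbb E\sum_t\lambda_t+H\beta+(\theta-1)\Gamma.$$

Summing these changes and using $\Psi\ge0$, we obtain

$$\frac1T\sum_{k=1}^T\mathbb E\sum_t\lambda^{(k)}_t\le\theta\Big[\Big(1+\frac RT\Big)\Gamma+(2R+200)H\beta\Big]\le1.021\,\Gamma+0.01.$$

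The last step uses $R\ge70$ and $RH\beta\le10^{-3}$. By (4), $W^\lambda_{t_0}(i_0)=J_{t_0}(i_0)+\Gamma-\mathbb E\sum_t\lambda_t$. The maximum over the recorded prices is at least their average, which proves the claim. ∎

## Appendix C. Proof of Theorem 7

The value of $\beta$ in Algorithm 2 satisfies $RH\beta\le10^{-3}$, so Theorem 5 applies.

**Proof of Proposition 6.** Write $J=J[\bar c]$. Exit costs are at most $1$, so $0\le J\le1$. Fix a starting pair, with its lane $h$ and stopping time $\sigma$. Let $\widetilde J$ be the value for the truncated costs $\bar c_t\mathbf 1\{t<\sigma\}$.

**Part I: Truncation loses at most $1/4$.** Let $s$ be an optimal path for the truncated problem. Let $\tau$ be the minimum of $\sigma$ and the stage at which $s$ chooses to exit.

Consider the following lane. It follows $s$ before stage $\tau$. If $\tau\le H$, it then moves to $h_{\tau+1}$, at cost at most $1$, and follows $h$ afterwards. Its expected untruncated cost is at most

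$$\widetilde J_{t_0}(i_0)+1+\mathbb E\sum_{t\ge\tau}a_t\le2+\mathbb E\sum_{t\ge\tau}a_t.$$

Since $h$ is within $1$ of the best lane, $\mathbb E\sum_{t<\tau}a_t\le3$. On the event $\{\tau=\sigma\le H\}$, this sum is at least $12$. The event thus has conditional probability at most $1/4$.

Now follow $s$ until $\sigma$ and, if it has not yet exited, exit at cost at most $1$. This shows that

$$J_{t_0}(i_0)\le\widetilde J_{t_0}(i_0)+1/4.$$

**Part II: $L$ is accurate.** The truncated cost of $h$ is at most $13$ on every trajectory. Its gap in the truncated problem is therefore at most $13$. Theorem 5(2) gives

$$L_{t_0}(i_0)\ge\widetilde J_{t_0}(i_0)-0.283\ge J_{t_0}(i_0)-0.533.$$

This holds for every starting pair, so $L\ge J-0.533$ everywhere.

**Part III: $L$ is feasible.** Each $W^\lambda$ is $\beta$-feasible for the truncated costs from its starting stage onward. It remains so for the larger costs $\bar c$.

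If the maximum defining $L_t(i)$ is attained by $W^\lambda$, then $L_{t+1}\ge W^\lambda_{t+1}$ implies $\bar c^L_t(i,j)\ge-\beta$. If it is attained by $0$, then $\bar c^L_t(i,j)\ge0$. Thus $L$ is $\beta$-feasible, and $\widehat L$ is $3\beta$-feasible.

It follows that $|c'-\bar c^{\widehat L}|\le4\beta$. Lemma 1 gives $|J-\widehat L-J[c']|\le4H\beta$. Finally, $c'\ge0$ and Part II give

$$0\le J[c']\le0.533+\beta+4H\beta\le3/4.\qquad∎$$

**Proof of Theorem 7.** We first prove that Solve$_m$ is correct, by induction on $m$. There is nothing to compute for $m=0$.

After initialization, the reduced costs are nonnegative and their value is at most $\Delta=2BH$. Moreover, $\widehat J+J[c]$ equals the original value by Lemma 1(1).

Suppose that a phase begins with $c\ge0$ and $J[c]\le\Delta$. Lemma 1(3) gives $J[c]=\Delta J[\bar c]$. By Proposition 6, the same two conditions hold after the phase, and $\widehat J+J[c]$ changes by at most $4H\beta\Delta$.

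The values of $\Delta$ sum to at most $8BH$. The accumulated error is therefore at most $32BH^2\beta\le\eta/2$. At termination, $0\le J[c]\le\eta/2$. Hence $\widehat J$ has error at most $\eta$.

We apply Solve$_m$ with exit cost $H$, $B=H$ and $\eta=\varepsilon/2$. One further round estimates $Q$ within $\varepsilon$. It remains to bound the three parameters of the program.

*Tolerance.* At each level of recursion, $B/\eta$ is replaced by $32H^2/\beta$, so it grows by a factor of at most $10^9H^4$. Thus $R=O(K)$ at every level. All queries are bounded by a polynomial in $H$, and none requires error below $\beta/(8H)$. A tolerance $\gamma=e^{-O(K)}$ suffices.

*Rounds.* There are $O(K)$ phases. For each starting pair, a phase uses $O(K^2)$ repairs, each consisting of $O(K)$ sweeps. Different starting pairs share their rounds. The number of rounds therefore satisfies $D_m\le O(K^4)(D_{m-1}+1)$, with $D_0=0$. Hence $D_m\le(CK)^{4m}$.

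*Width.* There are at most $Hm$ starting pairs at each level. Apart from its recursive calls, each submits $O(m+K)$ queries in a round. Hence $w\le O(K)(Hm)^m$.

Proposition 2 now gives $\exp((CK)^{4m+1})$ calls, after increasing $C$ to absorb a factor polynomial in $m$. Taking coordinatewise medians of $O(\log(1/\delta))$ independent runs gives the required confidence. Arithmetic operations are counted in Appendix E. ∎

## Appendix D. Proofs from Section 4.2

The construction combines recursive secret sharing (Shamir, 1979) with the random challenges of interactive proofs (Lund et al., 1992). The mode stores a claim about a hidden value. A true claim can always be maintained, whereas a false one rarely becomes true.

**Proof of Theorem 8.** Let $k=\lfloor\log_2m\rfloor-1$ and $q=2^k$, so that $m/4<q\le m/2$ and $q\ge4$.

**The hidden values.** Consider a tree of depth $d$. The children of each internal node are indexed by the ordered bases $\rho=(\rho_1,\dots,\rho_k)$ of $\mathbb F_2^k$. Assign independent uniform bits $b_1(v),\dots,b_k(v)$ to each internal node $v$. The root has a secret $y_0\in\mathbb F_2^k$, and the secret of child $v\rho$ is

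$$y(v\rho)=y(v)+\sum_{l=1}^kb_l(v)\rho_l.$$

The secret of any single child is uniform and independent of its parent's secret.

We claim that the joint law of any set of fewer than $2^d$ leaf secrets does not depend on $y_0$. For $d=0$, the set is empty. For $d\ge1$, at most one child subtree contains $2^{d-1}$ or more of the chosen leaves. By induction, the leaves chosen in every other subtree are independent of that subtree's root secret. The subtrees are conditionally independent given their root secrets, and the exceptional subtree has a uniform root secret. This proves the claim.

**The switching problem.** Let $\ell=kd\le H-1$. Divide the horizon into episodes of $\ell+1$ stages, making any leftover stages free. In each episode, the exogenous process follows a fresh uniformly random path from the root of the same tree. It reveals the $\ell$ basis vectors one at a time, at stages $2,\dots,\ell+1$. Its state consists of the stage and the vectors revealed in the current episode.

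Use $2q$ of the modes to represent pairs $(z,b)\in\mathbb F_2^k\times\{0,1\}$. Every move costs $1$, apart from the following free moves:

- At the first stage of an episode, any move to a mode $(0,b)$.
- At an intermediate stage revealing a vector $\xi$, a move from $(z,b)$ to $(z+b\xi,b')$, for either bit $b'$.
- At the last stage, revealing $\xi$, any move from $(z,b)$ if $z+b\xi$ equals the secret of the leaf reached.

**Separating the values.** If $y_0=0$, the agent can choose the true bits $b_l(v)$ in order. The optimal value is then zero.

Suppose that $y_0\ne0$. An episode can be free only if the agent starts with $z=0$ and makes free moves throughout. Compare its claim $z$ with the running sum obtained from $y_0$ and the true bits. Their difference starts nonzero and must end at zero.

Each revealed vector either leaves this difference unchanged or is added to it. Given the past, that vector is uniform over at least $q/2$ possibilities. A nonzero difference therefore becomes zero with probability at most $2/q$ at each step. Every episode has expected cost at least

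$$(1-2/q)^\ell\ge e^{-4\ell/q}.$$

Put $u=H/(m\varepsilon)$, which exceeds $1$ since $d\ge1$. The definition of $d$ gives $\ell\le(m/32)\ln u$. Hence $e^{-4\ell/q}\ge u^{-1/2}$ and $\ell+1\le(m/32)(\ln u+4)$. There are at least $H/(2(\ell+1))$ episodes, so the optimal value is at least

$$\frac{16H}{m(\ln u+4)\sqrt u}=\varepsilon\,\frac{16\sqrt u}{\ln u+4}\ge4\varepsilon.$$

**Counting queries.** An estimate within $\varepsilon$ distinguishes $y_0=0$ from a fixed nonzero root secret. A simulator call reveals at most one leaf secret.

Fix the algorithm's randomness and that of the known transition law. With fewer than $2^d$ calls, the probability of any transcript is the probability that fewer than $2^d$ specified leaves take specified values. By the claim above, this probability does not depend on $y_0$. The two cases thus give the same distribution of outputs, and the algorithm cannot succeed with probability $2/3$ in both. ∎

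## Appendix E. Computational complexity

We count arithmetic operations and comparisons on real numbers, and treat exogenous states as opaque objects. Apart from its queries, Algorithm 2 only forms sums, minima and maxima, updates prices, and follows greedy paths. It needs no optimization oracle.

On one simulated record, these operations take time polynomial in $H,m,w,D$. Appendix A generates at most $(1+HN)^D$ records in each run. The running time therefore exceeds the bound on simulator calls by a factor polynomial in $H,m,w,D$, which is absorbed by the constant $C$ in Theorem 7.
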